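# On the Ambiguity of Boolean Networks: An Inverse Cube Law in log n for Polynomial Sample Sizes

Claude

*Autonomous unpublished manuscript*

Pearl asked how the probability $P_a(n,c)$ of an ambiguous prediction decays once the number of observations $n$ exceeds the capacity of Boolean networks with $c$ gates. This paper determines the decay of its tail sum. Consider AND/OR/NOT circuits on $N$ variables, with $N(\ln c)^8\le c\le\exp(N^{1/5})$. For fixed $\varepsilon>0$ and $c^3\le n\le\exp((\ln c)^{2-\varepsilon})$ we prove
$$\sum_{t\ge n}P_a(t,c)=\frac{c}{(\ln n)^{3+o(1)}}.$$
The lower bound excludes an inverse square law, and every other power law faster than $1/n$. It rests on showing that any $n$ points separate exponentially fewer models than the language contains. The upper bound comes from a nearly maximal family of circuits which a random sample tells apart.

INDEX TERMS Inductive inference, ambiguous generalization, capacity, circuit complexity, enumeration, branching processes.

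## 1 INTRODUCTION

Newton's first rule of reasoning [1] reads:

> "We are to admit no more causes of natural things than such as are both true and sufficient to explain their appearances."

A modeller who obeys this rule may still face two economical explanations which fit his data and disagree about the next experiment. Cover [2] calculated the probability of this event for perceptrons, and found that beyond capacity it falls inversely with the number of observations. Häberle and Bölcskei [3] have recently studied it for low-dimensional data.

Pearl [4] carried the question over to Boolean formulae and Boolean networks. He bounded the sum of the ambiguity probabilities, inferred that they must fall faster than for perceptrons, and offered an inverse square law as an example of an adequate rate. He left their actual behavior open. We treat networks, the language in which intermediate variables may be defined and reused.

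Later results do not settle the matter. The one-inclusion bound of Haussler, Littlestone and Warmuth [5] gives $P_a(n,c)=O(c\ln c/n)$, which is again an inverse law. Back de Luca and Fountoulakis [6] construct many rivals to a given circuit, but the rivals use additional gates, whereas here the complexity bound is fixed.

The difficulty is one of precision. The tail sum is essentially the difference between the logarithms of two counts, of functions and of sample dichotomies, and this difference is $o(c)$. Savický and Woods [7] counted the functions computed by *formulae* to within a factor $e^{o(c)}$. The sharpest published estimates known to us for circuits (see Lozhkin [8]) do not reach that accuracy. Elvey Price, Fang and Wallner [9] count closely related graphs very precisely, but different graphs may compute the same function.

Section 2 states the result. Section 3 bounds the number of dichotomies from above, using the tree-with-pointers encoding found in [9] and an argument in the spirit of Kesten's pattern theorem [10]. Section 4 constructs many distinguishable models. One step there concerns a variant of Pemantle's min-plus tree, whose subexponential growth in the regular case was established by Auffinger and Cable [11].

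## 2 FORMAL NOTATION FOR AMBIGUITY, NETWORKS AND RANDOM TREES

Let $I_c$ be the set of functions on $\{0,1\}^N$ computed by circuits with at most $c$ gates. The gates are binary $\wedge$, binary $\vee$ and $\neg$, and all are counted. This is Pearl's language $L^3$.

DEFINITION 1 Choose uniformly a labelled set of $n$ points that agrees with some member of $I_c$, and then a further point. The *probability of ambiguity* $P_a(n,c)$ is the probability that both labels of the new point can be fitted within $I_c$.

Let $\Delta(n)$ be the mean number of dichotomies induced by $I_c$ on a random $n$-point set. Equation (25) of [4] states that $1+P_a(n,c)=\Delta(n+1)/\Delta(n)$.

DEFINITION 2 The *residual ambiguity* after $n$ observations is
$$R(n,c)=\sum_{t=n}^{2^N-1}\ln\bigl(1+P_a(t,c)\bigr)=\ln|I_c|-\ln\Delta(n).\tag{1}$$

It lies within a factor $\ln 2$ of $\sum_{t\ge n}P_a(t,c)$. Throughout, $\mathcal L=\ln c$, the number $\varepsilon\in(0,1)$ is fixed, $N$ is sufficiently large, and
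$$N\mathcal L^8\le c\le\exp(N^{1/5}).\tag{2}$$
The letter $a$ denotes a positive absolute constant, not always the same.

THEOREM *Under (2), if $c^3\le n\le\exp(\mathcal L^{2-\varepsilon})$, then*
$$\frac{ac}{(\ln n)^3}\le R(n,c)\le\frac{c}{(\ln n)^{3-\varepsilon}}.\tag{3}$$

Put $J=1-\ln2$ and $\gamma=1/(eJ)=1.198\ldots$ The theorem follows from two estimates.

PROPOSITION 1 *Under (2), $\ln|I_c|\le c\ln(\gamma c)+O(c\mathcal L^{-7})$. On any set of $n$ points with $c\le n\le\exp(\mathcal L^2)$, the class $I_c$ induces at most $(\gamma c)^c\exp(-ac/\ln^3n)$ dichotomies.*

PROPOSITION 2 *Under (2), let $k$ be an integer with $\mathcal L^{1/2}\le k\le\mathcal L^{2-\varepsilon}$. Then $I_c$ contains $(\gamma c)^c\exp(-O(c\ln\mathcal L/k^3))$ functions, any two of which differ on at least a fraction $c^{-1}\exp(-k\mathcal L^{\varepsilon/4})$ of the cube.*

*Proof of the theorem.* Proposition 2, with $\varepsilon/2$ in place of $\varepsilon$ and $k=\lfloor\mathcal L^{2-\varepsilon/2}\rfloor$, gives $\ln|I_c|\ge c\ln(\gamma c)-o(c/\ln^3n)$. Proposition 1 and (1) then give the lower bound.

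For the upper bound take $k=\lfloor\ln n/(4\mathcal L^{\varepsilon/4})\rfloor$. A random $n$-point set fails to separate a given pair of the functions with probability at most $\exp(-n^{3/4}/c)\le\exp(-c^{5/4})$. There are $e^{O(c\mathcal L)}$ pairs, so with probability at least $1/2$ all are separated. Hence $R(n,c)=O(c\ln\mathcal L/k^3)$, which suffices. ∎

Both propositions use one family of random trees. For $\lambda\ge0$ put
$$w=e^\lambda,\quad v=2w-1,\quad y=\ln(1+1/v),\quad \varphi=2wy-1=\sum_{i\ge1}\frac{(2w)^{-i}}{i+1}.$$
The functions $y$ and $\varphi$ are decreasing and of order $e^{-\lambda}$. Termwise integration gives $\int_0^\infty\varphi\,d\lambda=J$.

Let $T_\lambda$ be the plane Galton–Watson tree with offspring law
$$p_0=\varphi/y,\qquad p_1=0,\qquad p_d=vy^{d-1}/d!\quad(d\ge2).\tag{4}$$
Its internal nodes are called gates. Since $v(e^y-1)=1$, this is a probability law of mean one. Also $p_0\ge1/2$, $p_2\ge1/3$ and $p_d\le1/d!$. The following facts hold uniformly in $\lambda$.

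**(T1)** The probability $\pi_j$ of having $j$ leaves is of order $j^{-3/2}$.

Indeed, by Lagrange inversion $j\pi_j$ is the probability that $j$ independent variables with generating function $p_0/(1-\sum_{d\ge2}p_dz^{d-1})$ sum to $j-1$. These variables have mean one, uniform exponential tails, and masses at least $1/6$ at $0$ and at $1$. The local limit theorem [12] therefore applies uniformly.

**(T2)** The tree reaches depth $h\ge1$ with probability at least $a/h$, by the second moment method.

**(T3)** The expected number of nodes at depth $h$ with a given property equals the probability of that property in the size-biased tree [13]. In that tree the $h$ ancestors have independent arities with law $dp_d$, and the side subtrees are independent copies of $T_\lambda$.

**(T4)** Condition $T_\lambda$ to have $\ell$ leaves, and let $T_g$ be the subtree at gate $g$. For $f\ge0$,
$$\mathbb E\sum_g f(T_g)=O(\ell)\,\bigl(\mathbb E f(T_\lambda)^2\bigr)^{1/2}.$$

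To see this, replace $T_g$ by a marked leaf. A tree $\tau$ with $j$ leaves then occurs on average
$$\Pr(\tau)\frac{(\ell-j+1)\pi_{\ell-j+1}}{p_0\pi_\ell}=O(\ell)\Pr(\tau)\sqrt{\frac{\ell}{\ell-j+1}}$$
times. Apply Cauchy–Schwarz, using $\sum_{j\le\ell} j^{-3/2}\ell/(\ell-j+1)=O(1)$. The function $f$ may also depend on independent marks attached to the gates.

## 3 LONG PATHS AND AMBIGUOUS GENERALIZATION

We prove Proposition 1. Nearly all circuits contain many long unbranched paths, while a circuit that is minimal for a sample rarely does.

**Schemes.** A *scheme* is an acyclic circuit over the $2N$ literals whose gates are $\wedge$ or $\vee$, each with an ordered list of $d\ge2$ inputs. Every gate leads to the single output. A gate may be *two-sided*, meaning that its complement is also available. The *cost* is $\sum(d-1)$ plus the number of two-sided gates, and the *mass* is $\prod1/d!$. Every member of $I_c$ is a literal or has a scheme of cost at most $c$.

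Fix a set $E$ of points. A scheme is *minimal* if it has least cost, and then fewest gates, among those with the same values on $E$. Literals count as having cost zero.

A minimal scheme is *reduced*: a one-sided gate with exactly one outgoing wire feeds a gate of the other kind, since otherwise the two could be merged. Moreover, no gate repeats an input, and no two gates have the same kind and inputs. The $\prod d!$ reorderings of a minimal scheme are therefore distinct. Thus the number of dichotomies of $E$ is at most $2N$ plus the mass of the minimal schemes of cost at most $c$.

**Counting reduced schemes.** Search a scheme depth-first from its output. This gives a spanning tree whose leaves are *pointers* to literals or to gates already completed. Write the nodes in reverse postorder. This is the prefix word of the mirrored tree, and each pointer refers to a literal or to a later gate of the word. A scheme of cost at most $c$ with $L$ leaves has at most $c+1-L$ two-sided gates.

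Put $b=\lceil\sqrt c\rceil$ and $m=\lceil(c+1)/b\rceil$. Divide the word into blocks, ending one after every $b$-th leaf, and let block $j$ have $b_j\le b$ leaves. Define
$$\int_0^{\lambda_j}\varphi=\frac{jJ}{m+1}\quad(0\le j\le m),\qquad Z_j=\lambda_j-\lambda_{j-1}.$$
Then $e^{\lambda_m}=O(\sqrt c)$.

Let $Z_j$ mark the pointers of block $j$ in an exponential generating function, and charge a factor $1/c$ for each two-sided gate. A gate in block $j$ can be referred to only from blocks $1,\dots,j$. With $w=e^{\lambda_j}$, it contributes:

- $1$ if it is *bare*, that is, one-sided and without pointers, because its kind is then forced;
- $2(w-1)$ if it is one-sided and has pointers;
- at most $4w^2/c$ if it is two-sided.

The sum is at most $v(1+4w/c)$. The root contributes a further factor $2$, and the literals contribute $e^{2N\lambda_m}$. Extracting the coefficient multiplies the product by at most $\prod_j b_j!/Z_j^{b_j}$.

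Now generate a random word, using the law (4) with parameter $\lambda_j$ in block $j$. Mark each gate bare, independently, with probability $1/(v+4w^2/c)$. If a tree has successive arities $d_t$, then
$$\prod_{\text{gates}}\frac v{d!}=\Pr(\text{its word})\prod_{\text{leaves}}\varphi^{-1}\prod_t y_t^{1-d_t}.$$
The last product equals $y_1\prod_t(y_{t+1}/y_t)^{H_t}$, where $H_t=1+\sum_{i\le t}(d_i-1)\ge0$. It is at most one, because $y$ decreases along the word. Furthermore,
$$\varphi(\lambda_j)Z_j\ge\frac J{m+1}\,\frac{\varphi(\lambda_j)}{\varphi(\lambda_{j-1})},\qquad b_j!\le eb\,(b/e)^{b_j},$$
and the ratios of $\varphi$ telescope. Tree words are prefix-free. Consequently, the reduced schemes of cost at most $c$ with $L$ leaves, whose marked words force an event $\mathcal E$, have mass at most
$$c^{c}\,\gamma^L\,e^{O((N+\sqrt c)\mathcal L)}\Pr(\mathcal E).\tag{5}$$
Summing over $L\le c+1$ proves the first assertion of Proposition 1.

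**Ladders are common.** Let $|E|=n$, $r=\lceil\log_2(2nc)\rceil$ and $h=40r$. A wire is *shared* if its source is a literal or a gate with at least two outgoing wires.

DEFINITION 3 A *ladder* with foot $g_0$ is a directed path of gates $g_0,\dots,g_h$ such that:

- $g_0,\dots,g_{h-1}$ are one-sided and have one outgoing wire each;
- for at least $r$ indices $i\ge1$, both $g_{2i-1}$ and $g_{2i}$ have a shared input wire.

Every leaf of the spanning tree is a shared wire. By (T3), each gate of a size-biased path has a leaf as a side input with probability at least $2p_2p_0\ge1/3$, independently. So the expected number of paths to depth $h$ with fewer than $r$ suitable pairs is at most $e^{-ah}$. If $\lambda\le1/h$, a given path is entirely bare with probability at least $a$. By (T2), the marked tree $T_\lambda$ then contains a ladder with probability at least $a/h$.

Parse a window of $Ch^2$ independent symbols into successive trees. Among the first $h$ trees, one contains a ladder with probability at least $a$. By (T1), these trees overrun the window with probability $O(C^{-1/2})$. Thus, for a large constant $C$, the window contains a ladder with probability bounded below.

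At least $am/h$ initial blocks have $\lambda_j\le1/h$ and lie within the first $c/2$ leaves. Their first $b$ symbols supply at least $ac/h^3$ independent windows. By Chernoff's bound there is an integer $Q$ of order $c/h^3$ such that these windows contain $Q$ disjoint ladders, except with probability $e^{-aQ}$.

By (5), schemes without $Q$ disjoint ladders have mass at most $(\gamma c)^ce^{-aQ}$. Here the terms with $L\le c/2$ are negligible because $\gamma>1$.

**Ladders are rarely needed.** Consider reduced schemes of cost at most $c$, together with a list of the feet of $Q$ disjoint ladders. A foot determines its ladder, so these objects have at most $c^Q$ times the total mass of the reduced schemes.

In each listed ladder take the first $r$ suitable pairs. A *switch* exchanges the sources of the first shared input wires of the two gates of a pair. It preserves cost, mass, reducedness and the ladders. It also preserves acyclicity, since only the top gate of a ladder feeds anything outside it. Each switch is an involution.

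Apply all $rQ$ switches independently with probability $1/2$, taking the ladders in topological order. Given the earlier switches, the values of the $2r$ sources of a ladder are fixed. Each pair consists of one $\wedge$ and one $\vee$. At a given point of $E$, the foot can affect the top only if, in every pair, the $\wedge$ receives $1$ and the $\vee$ receives $0$. This has probability at most $2^{-r}$.

If this happens at no point of $E$, the foot can be replaced by one of its inputs, and the scheme is not minimal. The switched scheme is thus minimal with probability at most $(n2^{-r})^Q$. Since switches preserve mass, the minimal schemes with $Q$ disjoint ladders carry at most a fraction $(cn2^{-r})^Q\le2^{-Q}$ of the total mass. This proves Proposition 1. ∎

## 4 COMPLEXITY AND DISTINGUISHABLE MODELS

We prove Proposition 2. We first describe networks whose behavior determines their wiring. We then produce many of them by repairing a random network. Put
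$$\sigma=\lceil\mathcal L^{\varepsilon/20}\rceil,\quad H=\lceil\mathcal L^{2-\varepsilon/2}\rceil,\quad D=\mathcal L^{20},\quad\Lambda=\ln D,\quad M=\lceil c\mathcal L/D\rceil.$$
Let $\ell$ be the least multiple of $k^2$ not below $D^3$, and now let $m=\lfloor c(1-\mathcal L^{-10})/\ell\rfloor$.

### Tame networks

In this section a *network* has $\wedge$- and $\vee$-gates of arity between $2$ and $\ell$. It has auxiliary variables $z_1,\dots,z_{2M}$, each feeding at most one wire. It has $m+M$ numbered outputs, each a gate or the constant $0$.

A *proof tree* of a gate is obtained from its unfolded formula by keeping all inputs of each $\wedge$ and one input of each $\vee$. Let $\chi(g)$ be the least number of leaves in a proof tree of $g$. A *minterm* is a minimal set of variables whose being $1$ makes a gate equal to $1$.

DEFINITION 4 A network is *tame* if:

(a) a non-output gate with exactly one outgoing wire feeds a gate of the other kind;

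(b) every $\wedge$ has arity at most $\sigma$, and $\chi(g)\le\sigma^2$ for every gate;

(c) no directed path consists of more than $\sigma$ $\vee$-gates;

(d) every gate has a path of length at most $3k\sigma$ to an output;

(e) no undirected cycle is made up of at most four directed paths, each of length at most $H$.

An *arch* is a simple path which rises along at most $H$ wires and then descends along at most $H$ wires. By (e), two nodes are joined by at most one arch. In particular, every unfolded formula is free of repetitions down to depth $H$.

Put $K=(3k\sigma+3)\sigma^2$ and $j_0=4K+\lceil\mathcal L\rceil$. By (c), a proof tree with at most $\sigma j_0$ leaves has height at most $\sigma j_0(\sigma+1)\le H$, so its leaves are distinct variables. By (b), a proof tree with at least $j_0$ leaves has a subtree with between $j_0$ and $\sigma j_0$ leaves.

LEMMA 1 *Two tame networks whose outputs agree on all inputs with at most $2K$ ones are isomorphic.*

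*Proof.* We reconstruct the network from those values.

*Step 1: the view from one output.* By the preceding remarks, the minterms of size at most $2K$ of an output are exactly the leaf sets of its proof trees with at most $2K$ leaves.

The *price* of a node of the unfolded formula is the sum of $\chi$ over the side inputs of the $\wedge$-gates above it. A node *survives* if its price plus its $\chi$ is at most $K$. The surviving nodes form a read-once formula $\Phi$, whose variables are those lying in minterms of size at most $K$. Prices computed in $\Phi$ agree with the original prices.

Two variables of $\Phi$ lie in a common minterm of size at most $2K$ exactly when they meet at an $\wedge$. This relation determines the *alternating form* of $\Phi$, obtained by suppressing unary nodes and merging adjacent gates of the same kind. This is the uniqueness of the cotree of a cograph [14].

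*Step 2: principal gates.* A gate is *principal* if it is an output or feeds a gate of the other kind. The *cluster* of $g$ is the tree of gates reached downward from $g$ without changing kind. The inputs to the cluster form the set $\operatorname{At}(g)$ of *atoms* of $g$. Atoms are variables or principal gates. The *signature* of a node is the family of leaf sets of its proof trees with at most $\sigma^2$ leaves.

Distinct gates have distinct signatures. Indeed, by (b) the signature of $g$ involves two variables joined by an arch with summit $g$. If $g'$ has the same signature, uniqueness of arches puts $g$ at or below $g'$. By symmetry $g=g'$.

A gate occurrence of price at most $K-\sigma^2$ retains all its inputs in $\Phi$, as do its ancestors, and its signature can be read from $\Phi$. Hence the internal nodes of price at most $K-\sigma^2$ in the alternating form are exactly those occurrences of such price which are the root or have a parent of the other kind. If the price is at most $K-2\sigma^2$, the children of the node are exactly its atoms.

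Each step downward raises the price by at most $\sigma^2$. So by (d), every principal gate has such an occurrence of price at most $(3k\sigma+1)\sigma^2=K-2\sigma^2$. Matching signatures recovers all principal gates, their kinds, their atoms and the output list.

*Step 3: the other gates.* Let $g_1,g_2$ have the same kind and at least two common atoms. Let $g$ be the lowest gate in the cluster of $g_1$ above all the common atoms. It is the summit of an arch between two of them, so it also lies in the cluster of $g_2$. Thus $\operatorname{At}(g_1)\cap\operatorname{At}(g_2)=\operatorname{At}(g)$.

Conversely, by (a) a non-principal gate $g$ has two outgoing wires. Follow them to principal gates $g_1,g_2$ of the same kind. The gate representing the intersection of their atoms must be $g$, since a higher one would be joined to $g$ by two arches.

The atom sets of all gates of a given kind are therefore the pairwise intersections, of size at least two, of those of its principal gates. Uniqueness of arches also shows, for gates of one kind, that $\operatorname{At}(g')\subseteq\operatorname{At}(g)$ only if $g'$ lies in the cluster of $g$. Inclusion thus determines the wires. ∎

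Let $p$ be the largest power of $1/2$ not exceeding $\ell^{-6\sigma}$.

LEMMA 2 *Let the $z_i$ be $\lceil\mathcal L^2\rceil$-wise independent, each equal to $1$ with probability $p$. Two non-isomorphic tame networks have an output at which they differ with probability at least $p^{2K}/2$.*

*Proof.* By Lemma 1 there is a set $P$ of at most $2K$ variables on which some output is $1$ in one network and $0$ in the other. Condition on all variables of $P$ being $1$. The first output is then $1$. We show that the second is $1$ with probability $o(1)$.

A proof tree with $j$ leaves has at most $2\sigma j$ $\vee$-nodes, so a gate has at most $\ell^{2\sigma j}$ such trees. The probability that some gate has a satisfied proof tree with between $j_0$ and $\sigma j_0$ leaves is thus at most
$$(\text{number of gates})\cdot\sum_{j\ge j_0}\ell^{2\sigma j}p^{j/2}=o(1).$$
Here we used (d), which bounds the number of gates by $c\,\ell^{3k\sigma+1}$.

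Otherwise a satisfied proof tree of the output has fewer than $j_0$ leaves, and one of them lies outside $P$. Take a maximal subtree with no leaf in $P$. Its root is either the output or an input of an $\wedge$ on one of the at most $2K$ paths of length at most $H$ from $P$ to the output. There are at most $2KH\sigma+1\le\ell$ candidates. Each has such a satisfied subtree with probability at most $\sum_{j\ge1}\ell^{2\sigma j}p^j\le2\ell^{-4\sigma}$. ∎

### A random network

The network has layers $1,\dots,m$, each with $\ell$ leaves. We shall choose $\Lambda=\lambda_0>\lambda_1>\dots>\lambda_m=0$, and we put $Z_j=\lambda_{j-1}-\lambda_j$. Layer $j$ is a *top* layer if $\lambda_j\le1/k$. The construction has three steps.

1. An ordinary layer $j$ is a copy of $T_{\lambda_j}$ conditioned to have $\ell$ leaves, and its root is output $j$. A top layer consists of $\ell/k^2$ copies conditioned to have $k^2$ leaves, joined by one $\vee$ which is output $j$. All the trees are independent, and their roots are $\wedge$-gates.

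2. Independently, each non-root gate of a tree in layer $j$ tosses a fair coin to decide whether it has the kind of its parent. It also sends a Poisson($Z_i$) number of *requests* to each layer $i>j$. These choices are conditioned on not producing both "same kind" and "no request". The permitted event has probability $v/2w$ at $\lambda_j$.

3. The $\nu_i$ requests to layer $i$ are placed on distinct leaves of that layer, uniformly at random. Such a leaf is fed by the requesting gate through a wire, again called a pointer. The other leaves receive fresh variables.

The construction *fails* if some $\nu_i>\ell$, or if more than $M$ variables are needed. A successful outcome satisfies (a).

We choose the $\lambda_j$ so that requests nearly fill each layer. Summing over plane trees with $j$ leaves gives
$$t_j(\lambda):=\sum\frac{v^{\#\text{gates}-1}}{\prod d!}=\frac{y\pi_j}{v}\,\varphi^{-j}.\tag{6}$$
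Let $\kappa(\lambda)=(\ln t_j)'/j$, where $j=\ell$ for $\lambda>1/k$ and $j=k^2$ otherwise. Since $v'/v=2w/v$, layer $j$ sends on average $\ell\kappa(\lambda_j)Z_i$ requests to layer $i>j$. We have $0\le\kappa\le2$, and $\kappa'=O(\ell)$ away from $1/k$. Put
$$\tilde\varphi(\lambda)=\varphi(\Lambda)\exp\int_\lambda^\Lambda\kappa,\qquad\tilde J=\int_0^\Lambda\tilde\varphi,$$
and define the $\lambda_j$ by $\int_{\lambda_j}^{\lambda_{j-1}}\tilde\varphi=\tilde J/m$.

By (6) and (T1), $\ln(\tilde\varphi/\varphi)$ is $O(\Lambda/\ell)$ for $\lambda>1/k$, and $O(k^{-2})$ otherwise. Hence $\tilde J\le J(1+O(k^{-3}))$ and $a/m\le Z_j=O(D/m)$. There are $O(m/k)$ top layers, and $O(c/k^3)$ trees in all.

LEMMA 3 *The construction fails with probability $o(1)$. It produces any given network with probability at most $(\gamma c)^{-c}\exp O(c\Lambda/k^3)$.*

*Proof.* Since $\tilde\varphi'=-\kappa\tilde\varphi$, comparison with the integral gives
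$$\sum_{j<i}\kappa(\lambda_j)=\frac m{\tilde J}\bigl(\tilde\varphi(\lambda_{i-1})-\tilde\varphi(\Lambda)\bigr)+O(\ell\Lambda).$$
Also $mZ_i\tilde\varphi(\lambda_{i-1})/\tilde J=1+O(Z_i)$. So $\ell-\mathbb E\nu_i$ is positive and of order $\ell mZ_i/D$. It is at least $a\ell/D$, and its sum over $i$ is $O(c\Lambda/D)=o(M)$.

Different layers send requests independently, and each has fewer than $\ell$ gates. Therefore, for $0\le\tau\le1$,
$$\mathbb Ee^{\tau\nu_i}\le\exp\bigl((1+O(\ell Z_i))(e^\tau-1)\,\mathbb E\nu_i\bigr).$$
Taking $\tau$ to be a small multiple of $1/D$ shows that $\Pr(\nu_i>\ell)$ and $\mathbb E(\nu_i-\ell)^+$ are at most $e^{-aD}$. A union bound and Markov's inequality prove the first assertion.

Now multiply the probabilities of the three steps. The powers of $v$ cancel, as do the factorials of the individual request counts. If the trees of layer $j$ have $\ell_j$ leaves, a successful outcome has probability
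$$\prod_{\text{tree gates}}\frac1{d!}\ \prod_{j=1}^m t_{\ell_j}(\lambda_j)^{-\ell/\ell_j}\,Z_j^{\nu_j}\,\frac{(\ell-\nu_j)!}{\ell!}.$$

The layer of a gate is the least index of an output that it reaches. The network thus determines the outcome up to the order of the inputs of each gate. Reordering cancels the first product, and contributes $\ell^{O(c/k^3)}$ at the joining gates. By (6), the network has probability at most
$$\ell^{O(c/k^3)}\,c^{O(M)}\prod_j\bigl(e\varphi(\lambda_j)Z_j/\ell\bigr)^\ell.$$
Finally, $\tilde\varphi(\lambda_j)Z_j\le(\tilde J/m)\,\tilde\varphi(\lambda_j)/\tilde\varphi(\lambda_{j-1})$. Telescoping bounds the last product by $(\gamma m\ell)^{-m\ell}e^{O(c/k^3)}$. Since $m\ell=c-O(c\mathcal L^{-10})$, the lemma follows. ∎

All counts below refer to successful outcomes. Given the trees, prescribe some pointers, entering at most four leaves of any one layer. Poisson factorial moments and $2w/v\le2$ give
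$$\Pr(\text{all are present})\le\prod_{\text{pointers}}3Z_i/\ell,\tag{7}$$
where $i$ is the layer entered. This remains true given the choices in step 2 of all gates other than the sources.

### Proof trees are small

LEMMA 4 *The expected number of tree gates with $\chi>\sigma$ is $O(cD^{-5})$.*

*Proof.* An $\wedge$ adds the values of $\chi$, and an $\vee$ takes their minimum. We first show that a fair choice between the two causes very slow growth.

Fix a large constant $q$, and put $\eta=1/(2q)$ and $A=2^{q+2}q$. Let $\xi$ have density $\psi(u)$ proportional to $e^{-q\max(u-A,0)}$ on $u\ge0$, so that $\psi\le1/A$. Let $U_i=\xi_i+S_i$, where the $\xi_i$ are copies of $\xi$, $S_i\in[0,\infty]$, and all these variables are independent. Write $\preceq$ for stochastic domination.

If a fair coin chooses $U$ to be $\ln(e^{U_1}+e^{U_2})$ or $\min(U_1,U_2)$, then
$$U\preceq\xi+\eta+S_I,\qquad I\text{ uniform in }\{1,2\}.\tag{8}$$
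Indeed,
$$2\Pr(U>u)=\Pr(U_1>u)+\Pr(U_2>u)+\Pr\bigl(\max U_i\le u<\ln(e^{U_1}+e^{U_2})\bigr).$$
It suffices to bound the part of the last event on which $U_2\le U_1$ by $\Pr(u-\eta<U_1\le u)$. Condition on $S_1$ and put $u'=u-S_1$. If $u'<\eta$, the first event is contained in the second.

Otherwise, note that the first event forces $U_2\le u$ and $0\le u-U_1<\min(\ln2,\,2e^{U_2-u})$. Its probability is therefore at most
$$2^{q+1}\psi(u')\,\mathbb E[e^{U_2-u};U_2\le u]\le2^{q+1}\psi(u')/A=\eta\psi(u').$$
As $\psi$ is nonincreasing on $[0,\infty)$, this proves (8).

For $u,t\ge0$ we have $\Pr(\xi>u+A+t)\le e^{-qt}\Pr(\xi>u)$. A union bound then gives
$$\ln\sum_{i\le d}e^{U_i}\preceq\xi+A+2\ln d+\max_iS_i.\tag{9}$$

Call a layer *regular* if distinct chains of at most $\lceil\Lambda^2\rceil$ pointers descending from it end in distinct layers. An irregular layer lies in a configuration of $O(\Lambda^2)$ layers with equally many pointers. By (7), each pointer between prescribed layers costs a factor $\mathcal L^{O(1)}/m$. So the expected number of irregular layers is $e^{O(\Lambda^3)}=c^{o(1)}$, and we may ignore them.

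Call $T_g$ *simple* if all its gates are binary and all except possibly $g$ send requests. Let $\mu(g)$ be the least number of leaves in a proof tree of $T_g$, with the leaves of $T_g$ regarded as variables. Given all trees and pointers, the gates that send requests have independent fair kinds.

Fix a gate $g_0$ in a regular layer. Descending from it, define $S$ as follows.

- At a leaf reached after $\lceil\Lambda^2\rceil$ pointers, $S=\infty$. At any other leaf, $S$ is $0$ for a variable and otherwise equals its value at the source of the pointer.
- At a pointer source $g$ with $T_g$ simple, choose a leaf $u$ by fair random descent and put $S(g)=\eta\operatorname{depth}(u)+S(u)$.
- At any other pointer source, and at $g_0$, put $S(g)=A+2\ln\mu(g)+\max S(u)$. The maximum is over a smallest proof tree of $T_g$.

Regularity supplies the independence needed in (8) and (9). By induction, $\ln\chi(g_0)\preceq\xi+S(g_0)$.

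Give the pair $(g,u)$ weight $(e^{1/4}/2)^{\operatorname{depth}(u)}$ in the second case. In the third case give it weight $e^{qA/2}\mu(g)^q$ if $u$ lies in the chosen proof tree and $0$ otherwise, summed over the two possible kinds of $g$. Consider chains $(g_0,u_0),\dots,(g_r,u_r)$ in which $g_{i+1}$ feeds $u_i$, and multiply their weights. The total weight of these chains bounds $\mathbb E[e^{qS/2};S<\infty]$. The total weight of those with $r=\lceil\Lambda^2\rceil$ bounds $\Pr(S=\infty)$.

We estimate the sum of the weights over $u$ in $T_\lambda$. In the second case its second moment is bounded by an absolute constant, because $e^{1/4}/2<1$ and generation $h$ has second moment $O(h)$.

In the third case we need that all moments of $\mu$ are bounded uniformly in $\lambda$. Keep only the first input of every $\vee$. An $\wedge$ then has on average one gate among its inputs, and that gate is an $\wedge$ with probability at most $1/2$. An $\vee$ has on average at most $1/2$. If the two kinds are valued at $1$ and $3/4$, the expected value shrinks by a factor of at most $7/8$ per generation. This process is uniformly subcritical and has uniform exponential offspring tails, so its total size has bounded moments.

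The probability that $T_\lambda$ is not simple tends to $0$ as $\lambda\to\infty$. By (T4) and Cauchy–Schwarz, the pairs in a layer thus have expected total weight at most $\ell B(\lambda)$, where $B$ is bounded and $\limsup_{\lambda\to\infty}B(\lambda)$ has a bound independent of $q$. Hence $\sum_i3Z_iB(\lambda_i)\le C_0\Lambda$ for large $c$, with $C_0$ absolute. The pairs $(g_0,u_0)$ have expected weight $O_q(\ell)$ per layer.

By (7), the chains with $r\ge1$ pointers, summed over $g_0$, have expected weight
$$O_q(c\Lambda)\,(C_0\Lambda)^{r-1}/(r-1)!.$$
Those with $r=0$ have expected weight $O_q(c)$. The term $r=\lceil\Lambda^2\rceil$ is $o(cD^{-5})$. Since $\mathbb Ee^{q\xi/2}<\infty$, Markov's inequality bounds the remaining count by $O_q(c\Lambda D^{C_0}\sigma^{-q/2})$. For a sufficiently large $q=q(\varepsilon)$ this is $O(cD^{-5})$. ∎

### Repairing the network

Call a gate *bad* in any of the following five cases. Each case accounts for $O(cD^{-5})$ gates on average.

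(i) *It is a tree gate with $\chi>\sigma$, or with arity above $\sigma$.* Use Lemma 4, and (T4) with $p_d\le1/d!$.

(ii) *It begins a directed path of $\sigma$ tree gates, all of kind $\vee$.* A gate has the kind of its parent with probability at most $1/2$. By (7), the expected number of such paths from a given gate is at most
$$\sum_j\binom\sigma j\frac{(3\Lambda)^j}{j!}2^{j+1-\sigma}\le e^{-a\sigma}.$$

(iii) *It lies in a top tree of height above $k\sigma$.* By (T1), a side subtree has more than $k^2$ leaves with probability at least $a/k$. By (T3), a top tree is this tall with probability $O(k^3)(1-a/k)^{k\sigma}$.

(iv) *It lies at depth above $k\sigma$ in an ordinary layer, and none of the first $k\sigma$ gates on its path to the root sends a request to a top layer.* The $Z_i$ of the top layers sum to at least $1/k$, so this has probability at most $e^{-\sigma}$.

(v) *It lies on a cycle forbidden by (e).* Weigh potential directed paths of length at most $H$ by the right side of (7). The paths starting at a given gate have total weight at most
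$$(H+1)\sum_j\binom Hj\frac{(3\Lambda)^j}{j!}=e^{O(\sqrt{H\Lambda})}=c^{o(1)}.$$
The paths between prescribed gates in different layers have weight $c^{-1+o(1)}$, since their last pointer enters a prescribed layer. So the paths ending at a given gate also have weight $c^{o(1)}$. Each layer is a tree, so one path of a forbidden cycle joins different layers. Choose a starting gate, then the other paths, and that path last. The expected number of cycles is $c\cdot c^{o(1)}\cdot c^{-1+o(1)}=c^{o(1)}$.

To *cut* a wire, make its source output $m+i$ and feed its destination from $z_{M+i}$, where $i$ is the number of the cut. Cut all wires leaving bad gates. Also replace each $\wedge$ of arity above $\sigma$ by a chain of binary $\wedge$-gates, and cut the connecting wires.

With probability $1-o(1)$ every gate has at most $\ell$ outgoing wires, so that a bad gate causes at most $2\ell$ cuts. Hence, with probability $1-o(1)$, the construction succeeds and at most $M$ cuts are made.

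The result is tame. Cuts preserve (a), and they increase neither $\chi$ nor the distance to the outputs. Case (i) ensures (b), case (ii) ensures (c), cases (iii) and (iv) ensure (d), and case (v) ensures (e).

The original network is recovered by undoing the cuts and merging the chains. By Lemma 3 we obtain at least $(\gamma c)^c\exp(-O(c\Lambda/k^3))$ non-isomorphic tame networks, each using at most $m\ell$ binary gates.

It remains to turn them into members of $I_c$. Parities of $O(t\log c)$ unbiased bits supply $c$ unbiased bits that are $t$-wise independent [15]. Let each $z_i$ be the conjunction of $\log_2(1/p)\le\mathcal L$ such bits, with $t=O(\mathcal L^3)$. This realizes the distribution of Lemma 2 with $O(\mathcal L^4)$ input variables and $O(M\mathcal L^5)$ gates.

Select one output by means of $\lceil\log_2(m+M)\rceil$ further input variables and $O(M\mathcal L)$ gates. By (2) there are enough variables, and the total size is at most $c$. By Lemma 2, any two of the resulting functions differ on at least a fraction
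$$\frac{p^{2K}}{4(m+M)}\ge c^{-1}e^{-O(k\sigma^4\Lambda)}\ge c^{-1}\exp(-k\mathcal L^{\varepsilon/4})$$
of the cube. This proves Proposition 2. ∎

## 5 DISCUSSION

The theorem shows how far Pearl's conclusion about networks can be strengthened in the range (2). Let $n_c=O(c\ln c)$ be the capacity, the largest $n$ with $\Delta(n)\ge2^{n-1}$. A bound $P_a(t,c)=O((n_c/t)^{1+\delta})$, with $\delta>0$ fixed, would make $R(n,c)$ less than one when $n$ is a sufficiently large power of $c$. This contradicts (3).

The rate which corresponds to (3) is $c/(t\ln^4t)$, in the following sense. By the lower bound, for every $n$ in the range of the theorem some $t\ge n$ satisfies $P_a(t,c)\ge ac/(t\ln^4t)$. By the upper bound, the values $t\in[n,n^2]$ with $P_a(t,c)>c/(t(\ln t)^{4-2\varepsilon})$ carry a vanishing share of the harmonic sum over that interval.

Pearl also observed that the available bounds do not show the capacity to be close to $\log_2|I_c|$ in absolute terms. It is not. Since $n_c\le c^3$, the theorem at $n=c^3$ gives
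$$\log_2|I_c|-n_c\ge ac/\ln^3c.$$

The proofs suggest a reading of the exponent three. A sample of size $n$ tests unbranched paths of length about $h=\ln n$. Keeping a tree within that height costs about $h^{-2}$ in entropy per gate. In a network this price is paid only by the top fraction $1/h$ of the gates, because paths lower down are interrupted by definitions reused near the output.

Several questions remain. The two sides of (3) differ by a factor $(\ln n)^{o(1)}$, and they concern sums of $P_a$ rather than its individual values. The restriction $\ln n\le(\ln c)^{2-\varepsilon}$ comes from the count of short cycles, and we do not know whether the same exponent holds for larger samples.
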